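\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\HH}{\mathsf H}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal variance reduction for stochastic proximal point algorithms\\ on convex finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
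\maketitle

\begin{abstract}
Traor\'e, Apidopoulos, Salzo and Villa proved an $O(1/k)$ rate for a generic variance-reduced stochastic proximal point iteration on sums of $n$ smooth convex functions, provided the step size is small. We show that, with a suitable correction term, the same iteration has this rate for every constant step size, and has the rate $O(1/k^2)$ when the step size grows linearly. No momentum is used, and the analysis extends to nonsmooth functions. For $L$-smooth summands and initial distance $R$, accuracy $\varepsilon$ is reached after $O(n\log\log n+R\sqrt{nL/\varepsilon})$ oracle calls. We also prove that the $n\log\log n$ term, which separated the best known upper and lower bounds, is unavoidable for every randomized algorithm using gradients and proximity operators when $\varepsilon\le LR^2/n$. More generally, we determine the complexity of smooth convex finite-sum minimization up to a universal constant.
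\end{abstract}

\section{Introduction}
This paper is concerned with the finite-sum problem
\begin{equation}\label{prob}
\underset{x\in\HH}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $n\ge2$ and the $f_i$ are convex functions on a separable real Hilbert space $\HH$. Empirical risk minimization is the standard instance. There $n$ is large, and the cost of a method is the number of times it accesses a single $f_i$. In this introduction each $f_i$ is $L$-smooth, $R$ is the distance from the starting point to $\argmin F$, $\varepsilon$ is the target for the expected objective gap, and $\kappa=LR^2/\varepsilon$.

\paragraph{Variance-reduced stochastic proximal point algorithms.}
Traor\'e, Apidopoulos, Salzo and Villa \cite{TASV} gave a unified analysis of the iteration
\begin{equation}\label{generic}
x^{k+1}=\prox_{\alpha f_{i_k}}(x^k+\alpha e^k),
\end{equation}
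in which $e^k$ is a correction with conditional mean zero. Their main theorem for convex functions \cite[Theorem 3.2]{TASV} is an ergodic $O(1/k)$ rate under an upper bound on $\alpha$. For their proximal versions of SAGA and loopless SVRG, it requires $\alpha<1/(4L)$ and, after tuning $\alpha$, gives the complexity $O(n+\sqrt n\,\kappa)$. They leave acceleration and nonsmooth summands as open directions.

Faster rates for such methods rely on strong convexity or a growth condition. This applies to Point-SAGA \cite{Def,CR} and to the methods of \cite{KJ,RSD}. Condat, Gasanov and Richt\'arik \cite{CGR} obtain an $O(1/k^2)$ rate under strong convexity, while their rate for merely convex functions is $O(1/k)$.

\paragraph{Accelerated variance reduction.}
Among gradient methods with momentum, Varag \cite{LLZ} has complexity $O(n\log n+\sqrt{n\kappa})$. Song, Jiang and Ma \cite{SJM} improved this to $O(n\log\log n+\sqrt{n\kappa})$; see also \cite{CJJS}. For unequal smoothness constants $L_i$, Jin, Sidford and Tian \cite{JST} obtained a dependence on $\sum_i\sqrt{L_i}$ in the strongly convex case. Their bound transfers to the convex case with a logarithmic loss.

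\paragraph{Lower bounds.}
Woodworth and Srebro \cite{WS} proved the lower bound $\Omega(n+\sqrt{n\kappa})$ for randomized algorithms with gradient and proximal oracles. To our knowledge, it has remained open whether the factor $\log\log n$ is necessary, that is, whether accuracy $LR^2/n$ can be reached in a bounded number of passes over the data.

\paragraph{Contributions.}
\begin{itemize}
\item We identify a class of corrections for which \eqref{generic} has an $O(1/k)$ rate for every $\alpha>0$, and an $O(1/k^2)$ rate with linearly growing steps (Theorem~\ref{thm:main}). The theorem also covers nondifferentiable summands, up to an error term.
\item We derive an algorithm with complexity of order
\begin{equation}\label{compl}
n\log\Big(2+\frac{\log n}{\log(2+n/\kappa)}\Big)+\sqrt{n\kappa}.
\end{equation}
Its iterations need neither $R$ nor $\varepsilon$. For unequal smoothness constants, $L$ may be replaced by $(\frac1n\sum_i\sqrt{L_i})^2$ with no logarithmic loss (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}).
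\item We prove that \eqref{compl} is a lower bound for all randomized algorithms (Theorem~\ref{thm:lower}). In particular, accuracy $LR^2/n$ costs $\Theta(n\log\log n)$ oracle calls. This closes the gap between \cite{WS} and \cite{SJM}.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:algo} sets up the generic algorithm, and Section~\ref{sec:main} establishes its rates. Section~\ref{sec:deriv} builds the optimal method, and Section~\ref{sec:lower} proves the matching lower bound. Auxiliary proofs are in Appendix~\ref{app}.

\section{Algorithm and assumptions}\label{sec:algo}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $F_*=\inf F$ and $\prox_f(x)=\argmin_y\{f(y)+\frac12\norm{y-x}^2\}$. Logarithms are to base $2$ unless indicated. To allow importance sampling, Sections~\ref{sec:algo} and~\ref{sec:main} treat a weighted sum
\[
F=\sum_{i=1}^n p_if_i,\qquad p_i>0,\quad \sum_{i=1}^np_i=1.
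\]
A \emph{table} is a vector $g=(g_i)_{i\in[n]}\in\HH^n$, and its mean is $\bar g=\sum_ip_ig_i$. Conditional expectation with respect to a filtration $(\mathfrak F_k)$ is denoted by $\E_k$.

\subsection{Algorithm}
\begin{algorithm}\label{alg:generic}
Let $(i_k)$ be i.i.d.\ with law $(p_i)$, let $(g^k)$ be random tables, and let $\alpha_k>0$ be deterministic. Starting from $x^0$, define for $k=0,1,\dots$
\[
z^k=x^k-\alpha_k\bar g^k,\qquad
x^{k+1}=\prox_{\alpha_kf_{i_k}}\big(z^k+\alpha_kg^k_{i_k}\big).
\]
The output after $k\ge1$ steps is $\hat z^k=A_k^{-1}\sum_{t<k}\alpha_tz^t$, where $A_k=\sum_{t<k}\alpha_t$.
\end{algorithm}

This is \eqref{generic} with $e^k=g^k_{i_k}-\bar g^k$. For every $i\in[n]$ set
\begin{equation}\label{virtual}
y_i^k=\prox_{\alpha_kf_i}(z^k+\alpha_kg_i^k),\qquad
d_i^k=\frac{z^k-y_i^k}{\alpha_k},\qquad
h_i^k=g_i^k+d_i^k.
\end{equation}
Then $x^{k+1}=y^k_{i_k}$ and $h_i^k\in\partial f_i(y_i^k)$.

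\subsection{Assumptions}
\begin{assumptions}\label{ass:A}\
\begin{itemize}
\item[\rm(A.i)] $F$ has a minimizer.
\item[\rm(A.ii)] Each $f_i\colon\HH\to\R$ is convex and continuous. There are $L_i>0$ and $\eta_i\ge0$ such that, for all $u,v\in\HH$ and $\zeta\in\partial f_i(u)$,
\[
f_i(v)\le f_i(u)+\ip{\zeta,v-u}+\frac{L_i}2\norm{v-u}^2+\eta_i.
\]
\end{itemize}
\end{assumptions}
We put $\eta=\sum_ip_i\eta_i$. The smooth setting of \cite{TASV} is the case $\eta=0$. Allowing $\eta>0$ in order to include nonsmooth functions is an idea of Devolder, Glineur and Nesterov \cite{DGN}.

\begin{assumptions}\label{ass:B}
The pair $(x^0,g^0)$ is square integrable, $(x^k,g^k)$ is $\mathfrak F_k$-measurable, and $i_k$ is independent of $\mathfrak F_k$. There are $\rho_i\in\left]0,1\right]$ such that, for all $i$ and $k$,
\begin{itemize}
\item[\rm(B.i)] $\E_k[g_i^{k+1}-g_i^k]=\rho_id_i^k$,
\item[\rm(B.ii)] $\E_k\norm{g_i^{k+1}-g_i^k}^2\le\frac{\rho_i}2\norm{d_i^k}^2$.
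\end{itemize}
\end{assumptions}
Thus the table drifts towards the subgradients $h^k$ produced by the proximal steps. Since proximity operators are nonexpansive, all iterates and tables are square integrable.

We fix an integer $N$ and a number $\Lambda$, and define a Hilbert norm on tables, as follows:
\[
N\ge\max_i\frac1{\rho_i},\qquad
\Lambda\ge\max_i\frac{L_i}{\rho_i},\qquad
|g|^2=\sum_i\frac{p_i\norm{g_i}^2}{\Lambda\rho_i}.
\]

\section{Main results}\label{sec:main}
Assumptions~\ref{ass:A} and~\ref{ass:B} hold throughout this section. Fix $x^*\in\argmin F$. By the sum rule there are $g_i^*\in\partial f_i(x^*)$ with $\bar g^*=0$. The convex functions
\[
\varphi_i(x)=f_i(x)-f_i(x^*)-\ip{g_i^*,x-x^*}
\]
are nonnegative, and $\sum_ip_i\varphi_i=F-F_*$. Define
\[
\sigma_k=|g^k-g^*|,\qquad
\Phi_k=\sum_ip_i\varphi_i(y_i^k),\qquad
\delta_k=\sum_ip_i\norm{d_i^k}^2.
\]
The analysis rests on two preliminary results, proved in Appendix~\ref{app:3}.

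\begin{lemma}\label{lem:basic}
For all $u,v\in\HH$ and $\zeta\in\partial f_i(u)$,
\begin{align}
\norm{\zeta-g_i^*}^2&\le2\Lambda\rho_i\big(\varphi_i(u)+\eta_i\big),\label{ia}\\
\ip{\zeta-g_i^*,u-x^*}&\ge\varphi_i(u)+\frac{\norm{\zeta-g_i^*}^2}{2\Lambda\rho_i}-\eta_i,\label{ib}\\
\varphi_i(v)&\le2\varphi_i(u)+\Lambda\rho_i\norm{v-u}^2+2\eta_i.\label{ic}
\end{align}
\end{lemma}

\begin{proposition}\label{prop:energy}
For every $k$,
\begin{align*}
\E_k\big[\norm{x^{k+1}-x^*}^2+\alpha_k^2\Lambda\sigma_{k+1}^2\big]
&\le\norm{x^k-x^*}^2+\alpha_k^2\Lambda\sigma_k^2+2\alpha_k\eta\\
&\qquad-2\alpha_k\Phi_k-\alpha_k|h^k-g^*|^2-\frac{\alpha_k^2}2\delta_k.
\end{align*}
\end{proposition}

The next theorem gives the rates for constant and for growing step sizes.

\begin{theorem}\label{thm:main}
For $k\ge1$ let $U_k=\E\norm{x^0-x^*}^2+\alpha_0^2\Lambda\,\E[\sigma_0^2]+2\eta A_k$.
\begin{itemize}
\item[\rm(i)] If $\alpha_t\equiv\alpha$, with $\alpha>0$ arbitrary, then
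\[
\E[F(\hat z^k)-F_*]\le U_k\Big(\frac1{\alpha k}+\frac{30\Lambda}{k^2}\Big)+2\eta.
\]
\item[\rm(ii)] If $\alpha_t=(16N+t)/(4\Lambda)$ for all $t$, then
\[
\E[F(\hat z^k)-F_*]\le\frac{128\,\Lambda U_k}{k^2}+2\eta.
\]
\end{itemize}
In both cases $\E\norm{x^k-x^*}^2\le U_k$.
\end{theorem}

\begin{proof}
\emph{Step 1: a Lyapunov inequality.} Put $\alpha_{-1}=\alpha_0$ and $V_t=\norm{x^t-x^*}^2+\alpha_{t-1}^2\Lambda\sigma_t^2$. We claim that
\[
(\alpha_t^2-\alpha_{t-1}^2)\Lambda\sigma_t^2\le\alpha_t|h^t-g^*|^2+\frac{\alpha_t^2}4\delta_t.
\]
In case (i) the left side vanishes. In case (ii) it is at most
$\frac{\alpha_t}2\sigma_t^2\le\alpha_t|h^t-g^*|^2+\alpha_t|d^t|^2$, and $|d^t|^2\le\alpha_t\delta_t/4$ because $\alpha_t\Lambda\rho_i\ge4$. This proves the claim. Proposition~\ref{prop:energy} now gives
\[
\E_tV_{t+1}\le V_t-2\alpha_t\Phi_t-\frac{\alpha_t^2}4\delta_t+2\alpha_t\eta.
\]
Summing, we obtain
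\begin{equation}\label{sums}
\max_{t\le k}\E V_t\le U_k,\qquad
\sum_{t<k}\E\Big[2\alpha_t\Phi_t+\frac{\alpha_t^2}4\delta_t\Big]\le U_k.
\end{equation}
This contains the bound on $\E\norm{x^k-x^*}^2$.

\emph{Step 2: from $n$ averages to one.} Let $\hat y_i=A_k^{-1}\sum_{t<k}\alpha_ty_i^t$, and consider the table $M=\sum_{t<k}\alpha_t^2\,\E_t[g^{t+1}-g^t]$. By \eqref{virtual} and (B.i),
\[
\hat z^k-\hat y_i=\frac1{A_k}\sum_{t<k}\alpha_t^2d_i^t=\frac{M_i}{\rho_iA_k}.
\]
Apply \eqref{ic} with $u=\hat y_i$ and $v=\hat z^k$, and average over $i$. Jensen's inequality and \eqref{sums} yield
\begin{equation}\label{gap}
\E[F(\hat z^k)-F_*]\le\frac{U_k}{A_k}+\frac{\Lambda^2\,\E|M|^2}{A_k^2}+2\eta.
\end{equation}

\emph{Step 3: the bound on $M$.} Write $M=M'-M''$, where $M'=\sum_{t<k}\alpha_t^2(g^{t+1}-g^t)$ and $M''$ is the corresponding sum of martingale differences. By (B.ii), $\E_t|g^{t+1}-g^t|^2\le\delta_t/(2\Lambda)$. Orthogonality and \eqref{sums} give
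\[
\E|M''|^2\le\sum_{t<k}\frac{\alpha_t^4\,\E\delta_t}{2\Lambda}\le\frac{2\alpha_{k-1}^2U_k}{\Lambda}.
\]
Summation by parts gives
\[
M'=\alpha_{k-1}^2(g^k-g^*)-\alpha_0^2(g^0-g^*)-\sum_{t=1}^{k-1}(\alpha_t^2-\alpha_{t-1}^2)(g^t-g^*).
\]
By \eqref{sums}, $(\E\sigma_t^2)^{1/2}\le\alpha_{t-1}^{-1}\sqrt{U_k/\Lambda}$ for $t\le k$. Since $\alpha_{t-1}\le\alpha_t\le2\alpha_{t-1}$, Minkowski's inequality shows that
\[
(\E|M'|^2)^{1/2}\le\big(\alpha_{k-1}+\alpha_0+3(\alpha_{k-1}-\alpha_0)\big)\sqrt{U_k/\Lambda}\le4\alpha_{k-1}\sqrt{U_k/\Lambda}.
\]
As $(4+\sqrt2)^2\le30$, inequality \eqref{gap} becomes
\[
\E[F(\hat z^k)-F_*]\le U_k\Big(\frac1{A_k}+\frac{30\Lambda\alpha_{k-1}^2}{A_k^2}\Big)+2\eta.
\]
In case (i), $A_k=\alpha k$. In case (ii), $A_k\ge k\alpha_{k-1}/2\ge k^2/(8\Lambda)$. Both statements follow.
\end{proof}

\begin{remark}\
\begin{itemize}
\item[(i)] For smooth summands $U_k$ does not depend on $k$. Compared with \cite[Theorem 3.2]{TASV}, part (i) then removes the step size restriction, and part (ii) improves the rate from $O(1/k)$ to $O(1/k^2)$. The gain comes from our hypothesis on $e^k$, which differs from the one in \cite{TASV}. We do not claim these rates for the algorithms SAPA and L-SVRP of that paper, whose corrections use explicit gradients.
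\item[(ii)] The energy in Proposition~\ref{prop:energy} is of the type used for Point-SAGA \cite{Def,CR}. Growing steps are familiar from primal-dual methods with a strongly convex dual \cite{CP,CERS}. The additional ingredient here is the term $-\alpha_k^2\delta_k/2$ supplied by (B.ii). It controls $M''$, and so produces an accelerated bound on $F$ at a single computable point.
\end{itemize}
\end{remark}

\section{Derivation of an optimal stochastic proximal point algorithm}\label{sec:deriv}
\subsection{Damped Point-SAGA}
The simplest rule satisfying (B.i) and (B.ii) is
\begin{equation}\label{damped}
g^{k+1}_{i_k}=g^k_{i_k}+\frac{z^k-x^{k+1}}{2\alpha_k},\qquad g_i^{k+1}=g_i^k\quad(i\ne i_k).
\end{equation}
Indeed, $g_i$ moves by $d_i^k/2$ with probability $p_i$, so both conditions hold with $\rho_i=p_i/2$. Each iteration evaluates one proximity operator. Without the factor $1/2$, \eqref{damped} is the table update of Point-SAGA \cite{Def}.

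\subsection{Importance sampling and warm-up}
We return to problem \eqref{prob} under Assumptions~\ref{ass:A}, with $\eta=\frac1n\sum_i\eta_i$. Set
\[
\widehat L=\Big(\frac1n\sum_i\sqrt{L_i}\Big)^2,\qquad
p_i=\frac1{2n}+\frac{\sqrt{L_i}}{2\sum_j\sqrt{L_j}},\qquad
\check f_i=\frac{f_i}{np_i}.
\]
Sampling according to $\sqrt{L_i}$ follows \cite{JST}. We have $F=\sum_ip_i\check f_i$. The function $\check f_i$ satisfies (A.ii) with constants $L_i/(np_i)$ and $\eta_i/(np_i)$, so $\eta$ is unchanged. For the rule \eqref{damped} we may therefore take
\[
N=4n,\qquad\Lambda=8n\widehat L.
\]

Theorem~\ref{thm:main}(ii) has the optimal dependence on $n$ once $\E\sigma_0^2$ is of order $\widehat LR^2/n$. We reach this level by a doubly exponential warm-up, in the spirit of \cite{SJM,CJJS}. Let $S\ge1$ be the least integer with $8^{(3/2)^{S-1}}\ge N$, and put
\[
\beta_s=8^{-(3/2)^{S-1-s}},\qquad\gamma_s=\frac{\beta_sN}{30\Lambda}\qquad(0\le s<S).
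\]
Note that $S=O(\log(2+\log n))$.

\begin{algorithm}\label{alg:opt}
Let $\tilde x^0=x^0\in\HH$. For $s=0,\dots,S$, perform the following stage.
\begin{enumerate}
\item Reset each $g_i$ to the element of least norm of $\partial\check f_i(\tilde x^s)$.
\item Run Algorithm~\ref{alg:generic} on $(\check f_i)$ with the rule \eqref{damped}, starting from the last iterate of the previous stage (from $x^0$ if $s=0$).
\begin{itemize}
\item If $s<S$, take $N$ steps of size $\gamma_s$ and call the output $\tilde x^{s+1}$.
\item If $s=S$, use the steps $\alpha_k=(16N+k)/(4\Lambda)$, $k=0,1,\dots$, and output $\hat z^k$.
\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:A} hold, and let $R=\dist(x^0,\argmin F)$. There is a universal constant $C$ such that the last stage of Algorithm~\ref{alg:opt} satisfies, for all $k\ge4n$,
\begin{equation}\label{final}
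\E[F(\hat z^k)-F_*]\le C\Big(\frac{n\widehat LR^2}{k^2}+\eta\Big).
\end{equation}
If $\eta=0$, then moreover, for $0\le s<S$,
\begin{equation}\label{warm}
\E[F(\tilde x^{s+1})-F_*]\le\frac{210\,\widehat LR^2}{n\beta_s}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x^*$ be the projection of $x^0$ onto $\argmin F$. Let $r_s$ be the mean squared distance to $x^*$ at the start of stage $s$, and let $\Delta_s=\E[F(\tilde x^s)-F_*]+\eta$. By \eqref{ia}, the initial table of stage $s$ has $\E\sigma_0^2\le2\Delta_s$. For $s<S$ define
\[
W_s=r_s+2\gamma_s^2\Lambda\Delta_s+2\eta N\gamma_s.
\]
We have $30\Lambda/N^2\le1/(N\gamma_s)$ and $\eta\le W_s/(2N\gamma_s)$. Hence Theorem~\ref{thm:main}(i) gives
\begin{equation}\label{rec}
r_{s+1}\le W_s,\qquad
\Delta_{s+1}\le\frac{2W_s}{N\gamma_s}+3\eta\le\frac{105\,\Lambda W_s}{\beta_sN^2}.
\end{equation}
Since $\beta_{s+1}^2/\beta_s=\beta_s^{1/3}$, it follows that
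\[
W_{s+1}\le\big(1+\tfrac14\beta_s^{1/3}\big)W_s+2\eta N\gamma_{s+1}\qquad(s+1<S).
\]
Assumption (A.ii) at $u=x^*$ gives $\Delta_0\le\Lambda R^2/2+2\eta$. Together with $\gamma_0\Lambda\le1/30$, this gives $W_0\le2R^2+3\eta N\gamma_0$. Furthermore,
\[
\sum_s\beta_s\le\sum_s\beta_s^{1/3}\le\sum_{j\ge0}2^{-1-j/2}\le2.
\]
Consequently, for all $s<S$,
\[
W_s\le e^{1/2}\Big(2R^2+3\eta N\sum_{j<S}\gamma_j\Big)\le W:=4R^2+\frac{\eta N^2}{\Lambda}.
\]
Inserting this in \eqref{rec} proves \eqref{warm}.

Since $\beta_{S-1}=1/8$, we also get $r_S\le W$ and $\Delta_S\le840\Lambda W/N^2$. In the last stage $\alpha_0=4N/\Lambda$, and $2A_k\le9k^2/\Lambda$ for $k\ge N$. Therefore
\[
U_k\le(1+32\cdot840)W+9\eta k^2/\Lambda,
\]
and Theorem~\ref{thm:main}(ii) yields \eqref{final}.
\end{proof}

From now on we write
\[
\lambda=\frac{\log n}{\log(2+n/\kappa)}.
\]

\begin{corollary}\label{cor:upper}
Let $\eta=0$ and $\kappa=\widehat LR^2/\varepsilon>0$. Algorithm~\ref{alg:opt} reaches expected accuracy $\varepsilon$ after $O(n\log(2+\lambda)+\sqrt{n\kappa})$ evaluations of gradients and proximity operators of individual summands.
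\end{corollary}

\begin{proof}
Each warm-up stage costs $5n$ evaluations. If $n/\kappa\le210^2$, then $S=O(\log(2+\lambda))$, and we use \eqref{final} with $k=\max\{4n,\lceil\sqrt{Cn\kappa}\,\rceil\}$.

Otherwise $210\kappa/n\le\sqrt{\kappa/n}\le1/8$. By \eqref{warm}, we may stop after the first stage with $\beta_s\ge\sqrt{\kappa/n}$. The minimality of $S$ gives $\beta_0\ge N^{-3/2}$, so $\log(1/\beta_s)\le(2/3)^{s-1}\log N$. That stage therefore has index $O(\log(2+\lambda))$.
\end{proof}

\begin{remark}\
\begin{itemize}
\item[(i)] For equal $L_i$ and $\kappa\ge n$, the corollary gives the same order as \cite{SJM}. For unequal constants, its second term is $R\sum_i\sqrt{L_i}/\sqrt{n\varepsilon}$. This is never larger than the corresponding term $R\sqrt{\sum_iL_i/\varepsilon}$ in \cite{LLZ}, and can be smaller by a factor of order $\sqrt n$. It also avoids the logarithmic factor of \cite{JST}. Those methods use only gradients, whereas ours uses proximity operators.
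\item[(ii)] Suppose the subgradients of the $f_i$ are $\nu$-H\"older with constant $H$, where $\nu\in[0,1]$. Then (A.ii) holds for any $\eta_i=\eta>0$, with $L_i=2H^{2/(1+\nu)}\eta^{-(1-\nu)/(1+\nu)}$. Taking $\eta=\varepsilon/(2C)$ in \eqref{final} gives the complexity
\[
O\big(n\log(2+\log n)+\sqrt n\,R\,(H/\varepsilon)^{1/(1+\nu)}\big).
\]
The case $\nu=0$ covers nonsmooth Lipschitz functions. A similar dependence on $\varepsilon$ is obtained for them in \cite{WS} by smoothing.
\end{itemize}
\end{remark}

\section{A matching lower bound}\label{sec:lower}
A \emph{query} is a triple $(i,x,\gamma)$ with $\gamma\ge0$. The oracle returns $y=\prox_{\gamma f_i}(x)$, $f_i(y)$ and $\nabla f_i(y)$. The choice $\gamma=0$ is an ordinary gradient query.

Let $T(n,\kappa)$ be the least integer $T$ with the following property. In every finite dimension, some randomized algorithm makes at most $T$ queries and returns $\hat x$ with
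\[
\E[F(\hat x)-F_*]\le LR^2/\kappa,
\]
whenever the $f_i$ are convex and $L$-smooth and $F$ has a minimizer of norm at most $R$. By rescaling, $T(n,\kappa)$ does not depend on $L$ or $R$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that, for all $n\ge2$ and $\kappa\ge2^{21}$,
\[
c\big(n\log(2+\lambda)+\sqrt{n\kappa}\big)\le T(n,\kappa)\le C\big(n\log(2+\lambda)+\sqrt{n\kappa}\big).
\]
The upper bound is attained by Algorithm~\ref{alg:opt}.
\end{theorem}

\subsection{Simulating the oracle}\label{sec:sim}
In our hard instances each $f_i$ is a Moreau envelope,
\[
f_i(x)=\min_w\big\{\psi_i(w)+\tfrac12\norm{w-x}^2\big\},
\]
of a finite convex function $\psi_i$. Hence $f_i$ is convex and $1$-smooth. Given a query $(i,x,\gamma)$, let
\[
w=\prox_{(1+\gamma)\psi_i}(x),\qquad\zeta=\frac{x-w}{1+\gamma}\in\partial\psi_i(w).
\]
The answer is $y=w+\zeta$, $f_i(y)=\psi_i(w)+\norm\zeta^2/2$ and $\nabla f_i(y)=\zeta$. It is thus determined by $w$ and $\psi_i(w)$.

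The $\psi_i$ will depend on independent uniform random signs. It suffices to bound from below the error averaged over these signs. After conditioning on its internal randomness, we may assume that the algorithm is deterministic.

We compare the true run with a \emph{simulated run}. At each query of the simulated run, some signs are disclosed, chosen according to the queries made so far. The answer is then computed from a convex minorant $\tilde\psi\le\psi_i$ that involves only disclosed signs. We use two facts.
\begin{itemize}
\item[(F1)] In the simulated run, each point $w$ and the final output are functions of the signs disclosed up to that time. Conditionally on the disclosures, the other signs remain independent and uniform.
\item[(F2)] If the proximal point $w$ of $\tilde\psi$ satisfies $\tilde\psi(w)=\psi_i(w)$, then it is also the proximal point of $\psi_i$, because $\tilde\psi\le\psi_i$. If this happens at every query, the two runs coincide.
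\end{itemize}
Smoothing a nonsmooth hard instance and hiding part of it behind a maximum are established devices; see \cite{GN,BJLLS}. What is new is the multiscale construction that follows.

\subsection{The iterated logarithm}
The instance consists of $J$ blocks, each hiding $n$ signs. A query reveals one sign of a block, and does so only after a fixed fraction of the previous block has been learned. Smoothness allows the scale of each block to be about the square root of the previous scale, so about $\log\log n$ blocks fit.

\begin{lemma}\label{lem:loglog}
Let $n\ge1024$, $J\ge1$ and $a_1,\dots,a_J\in[1,n]$. Suppose that
\[
a_j\le\sqrt n/4\quad\text{and}\quad a_{j+1}\le\sqrt{a_j}/8\qquad(1\le j<J).
\]
If $\kappa\ge8nJ/a_J$, then $T(n,\kappa)>J\lfloor n/16\rfloor$.
\end{lemma}

\begin{proof}
\emph{Step 1: the instance.} Write $x=(x_1,\dots,x_J)\in(\R^n)^J$, and let $v_1,\dots,v_J$ be independent and uniform in $\{-1,1\}^n$. Put $b_j=a_j/n\le1$. For $j<J$ and $i\in[n]$ define
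\begin{align*}
G_{j,i}(x)&=\frac{a_j}{4\sqrt n}\norm{x_j}+a_{j+1}|x_{j+1,i}|,\\
K_{j,i}(x)&=\frac{a_j}{2n}\ip{v_j,x_j}-a_{j+1}v_{j+1,i}\,x_{j+1,i},
\end{align*}
and let
\[
\psi_i(x)=\sum_{j=1}^J\frac{b_j}2\norm{x_j}^2-a_1v_{1,i}\,x_{1,i}+\sum_{j=1}^{J-1}\max\{G_{j,i}(x),K_{j,i}(x)\}.
\]
These functions are convex. The term $G_{j,i}$ involves no signs, and
\begin{equation}\label{closed}
\ip{v_j,x_j}\le\frac{\sqrt n}2\norm{x_j}\quad\Longrightarrow\quad K_{j,i}(x)\le G_{j,i}(x).
\end{equation}

\emph{Step 2: the minimizer.} Let $x_j^*=v_j/2$ for $j<J$ and $x_J^*=v_J$, so that $\norm{x^*}^2\le nJ$. Let $q_i\le\psi_i$ be obtained by replacing every maximum with $K_{j,i}$. If $\mathbf 1_i$ denotes the $i$th basis vector of $\R^n$, then
\[
q_i(x)=\sum_{j=1}^J\Big(\frac{b_j}2\norm{x_j}^2-\ip{b_jx_j^*+c_{j,i},\,x_j}\Big),\qquad
c_{j,i}=a_jv_{j,i}\mathbf 1_i-b_jv_j.
\]
The vector $c_{j,i}$ is the orthogonal projection of $a_jv_{j,i}\mathbf 1_i$ onto $v_j^\perp$. Thus $\ip{c_{j,i},v_j}=0$ and $\norm{c_{j,i}}\le a_j$. Also $\sum_ic_{j,i}=0$.

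The gradient of the Moreau envelope of $q_i$ has blocks $\big(b_j(x_j-x_j^*)-c_{j,i}\big)/(1+b_j)$. Let $Q$ be the average of these envelopes. Then $Q\le F$ and
\begin{equation}\label{Q}
Q(x)-Q(x^*)=\sum_{j=1}^J\frac{b_j\norm{x_j-x_j^*}^2}{2(1+b_j)}\ge\frac{a_J}{4n}\norm{x_J-v_J}^2.
\end{equation}

We show that $F(x^*)=Q(x^*)$. Fix $i$ and let $w=\prox_{q_i}(x^*)$, so that $w_j=x_j^*+c_{j,i}/(1+b_j)$. For $j<J$,
\[
\ip{v_j,w_j}=\frac n2,\qquad
\norm{w_j}\le\frac{\sqrt n}2+a_j\le\frac{3\sqrt n}4,\qquad
|w_{j+1,i}|\le1+a_{j+1}\le2a_{j+1}.
\]
Hence
\[
K_{j,i}(w)-G_{j,i}(w)\ge\frac{a_j}4-\frac{3a_j}{16}-4a_{j+1}^2\ge0.
\]
Therefore $\psi_i(w)=q_i(w)$, and the envelopes of $\psi_i$ and $q_i$ agree at $x^*$. By \eqref{Q} and $F\ge Q$, the point $x^*$ minimizes $F$, and
\begin{equation}\label{growth}
F(x)-F_*\ge\frac{a_J}{4n}\norm{x_J-v_J}^2\qquad\text{for all }x.
\end{equation}

\emph{Step 3: the simulation.} Let $m=\lfloor n/16\rfloor$, and consider an algorithm making $Jm$ queries, adding dummy queries if necessary. Divide the queries into $J$ consecutive phases of length $m$. At the start of phase $j$, disclose all of $v_1,\dots,v_{j-1}$. When index $i$ is queried during phase $j$, disclose $v_{j,i}$. Answer with the minorant $\tilde\psi$ obtained from $\psi_i$ by replacing $\max\{G_{r,i},K_{r,i}\}$ with $G_{r,i}$ for all $r\ge j$. It involves only disclosed signs.

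Let $w$ be the resulting proximal point, and let $r\ge j$. At most $m$ signs of $v_r$ have been disclosed. They contribute at most $\sqrt m\norm{w_r}\le\sqrt n\norm{w_r}/4$ to $\ip{v_r,w_r}$. By (F1) and Hoeffding's inequality, the remaining signs contribute more than $\sqrt n\norm{w_r}/4$ with probability at most $e^{-n/32}$. The same estimate applies to $\ip{v_J,\hat x_J}$, where $\hat x$ is the simulated output.

The hypotheses imply $J\le n$. So the total probability of these exceptional events is at most
\[
(mJ^2+1)e^{-n/32}\le n^3e^{-n/32}\le\tfrac14.
\]
Outside them, \eqref{closed} and (F2) show that the two runs coincide. Moreover,
\[
\norm{\hat x_J-v_J}^2\ge\norm{\hat x_J}^2-\sqrt n\norm{\hat x_J}+n\ge\frac{3n}4.
\]
By \eqref{growth}, the expected error of the true run is at least $\frac34\cdot\frac{3a_J}{16}>\frac{a_J}8\ge\frac{nJ}\kappa$. Since the instance is admissible for $L=1$ and $R^2=nJ$, the lemma follows.
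\end{proof}

\subsection{Completion of the proof}
The term $\sqrt{n\kappa}$ is the bound of Woodworth and Srebro \cite{WS}. Their result is formulated on a ball, while our queries are unrestricted. For completeness, Appendix~\ref{app:5} adapts their construction to prove the following.

\begin{lemma}\label{lem:chain}
If $n\ge2$, $J\ge1$ and $\kappa\ge1920\,nJ^2$, then $T(n,\kappa)\ge nJ/6$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Corollary~\ref{cor:upper}.

Suppose that $n\ge1024$. Lemma~\ref{lem:loglog} with $J=1$ and $a_1=n$ gives $T(n,\kappa)>\lfloor n/16\rfloor$. If in addition $\lambda\ge20$, take
\[
J=\lfloor\log_4(\lambda/5)\rfloor,\qquad a_j=n^{2^{-j}}/64,\qquad D=2+n/\kappa.
\]
Then $a_1=\sqrt n/64$ and $a_{j+1}=\sqrt{a_j}/8$. Since $\log D\ge1$,
\[
2^{-J}\log n\ge5\cdot2^J\log D\ge(10+\log J)\log D\ge\log(512JD).
\]
Thus $a_J\ge8JD\ge\max\{1,8nJ/\kappa\}$, and Lemma~\ref{lem:loglog} applies. Together, the two choices give $T(n,\kappa)=\Omega(n\log(2+\lambda))$ for $n\ge1024$.

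If $\kappa\ge1920n$, Lemma~\ref{lem:chain} with $J=\lfloor\sqrt{\kappa/(1920n)}\rfloor$ gives $T(n,\kappa)=\Omega(\sqrt{n\kappa})$.

It remains to consider the cases in which only one of these bounds applies. If $\kappa<1920n$, then $n>1024$ and $\sqrt{n\kappa}\le44n$, so the first bound suffices. If $n<1024$, then $\kappa\ge1920n$ and $n\log(2+\lambda)$ is bounded by a universal constant, so the second suffices.
\end{proof}

\section{Conclusion and future work}
With a damped table, growing step sizes and a short warm-up, the variance-reduced stochastic proximal point iteration is optimal for smooth convex finite sums among all randomized gradient and proximal methods. The $\log\log n$ passes spent in the warm-up are a property of the problem class.

Our numerical constants are large and have not been optimized. We do not know whether the accelerated rate holds for the last iterate. It would also be useful to choose the steps without knowing the constants $L_i$.

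\appendix
\section{Additional proofs}\label{app}
\subsection{Proofs of Section~\ref{sec:main}}\label{app:3}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Assumption (A.ii) remains true with $\ell=\Lambda\rho_i\ge L_i$ in place of $L_i$. Let $\zeta\in\partial f_i(u)$ and $\zeta'\in\partial f_i(u')$. The function $f_i-\ip{\zeta',\cdot}$ is minimal at $u'$. Bounding its value at $u-(\zeta-\zeta')/\ell$ by (A.ii), we get
\[
f_i(u)\ge f_i(u')+\ip{\zeta',u-u'}+\frac{\norm{\zeta-\zeta'}^2}{2\ell}-\eta_i.
\]
The choice $(u',\zeta')=(x^*,g_i^*)$ gives \eqref{ia}, and exchanging the two pairs gives \eqref{ib}. Finally, (A.ii) and Young's inequality give
\[
\varphi_i(v)\le\varphi_i(u)+\frac{\norm{\zeta-g_i^*}^2}{2\ell}+\ell\norm{v-u}^2+\eta_i.
\]
Combined with \eqref{ia}, this is \eqref{ic}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Drop the index $k$, and put $G_i=g_i-g_i^*$ and $H_i=h_i-g_i^*=G_i+d_i$. Since $\bar G=\bar g$, \eqref{virtual} gives
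\[
y_i-x^*+\alpha H_i=x-x^*+\alpha(G_i-\bar G).
\]
Take squared norms and average with the weights $p_i$. The cross term on the right vanishes, so
\[
\E_k\norm{x^{k+1}-x^*}^2\le\norm{x-x^*}^2-2\alpha\sum_ip_i\ip{H_i,y_i-x^*}-\alpha^2\sum_ip_i\big(\norm{H_i}^2-\norm{G_i}^2\big).
\]
By (B.i) and (B.ii),
\begin{align*}
\E_k\norm{g_i^{k+1}-g_i^*}^2&\le\norm{G_i}^2+2\rho_i\ip{G_i,d_i}+\frac{\rho_i}2\norm{d_i}^2\\
&=\norm{G_i}^2+\rho_i\Big(\norm{H_i}^2-\norm{G_i}^2-\frac12\norm{d_i}^2\Big).
\end{align*}
Multiply by $\alpha^2p_i/\rho_i$, sum over $i$, and add the previous inequality. The terms $\norm{H_i}^2-\norm{G_i}^2$ cancel. The statement follows because, by \eqref{ib},
\[
2\sum_ip_i\ip{H_i,y_i-x^*}\ge2\Phi+|H|^2-2\eta.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}\label{app:5}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\emph{The instance.} Group the summands into $P=\lfloor n/2\rfloor\ge n/3$ pairs. If one summand is left over, set it to zero. Each pair acts on its own variables $u=(u_1,\dots,u_J)\in(\R^d)^J$ and has its own independent unit vectors $v_1,\dots,v_J$, uniform in $\{\pm d^{-1/2}\}^d$. With $\theta=1/(16J)$, $u_0=0$, $t_0=1$ and $t_j=\ip{v_j,u_j}$, let
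\[
\ell_j(u)=\max\big\{t_{j-1}-t_j,\ \theta(\norm{u_{j-1}}+\norm{u_j})\big\}\qquad(j\in[J]).
\]
The two functions of the pair are $\psi_{\rm odd}=\frac12\sum_{j\text{ odd}}\ell_j^2$ and $\psi_{\rm even}=\frac12\sum_{j\text{ even}}\ell_j^2$. They are convex, because the $\ell_j$ are convex and nonnegative.

Terms of equal parity involve disjoint blocks, so $\sqrt{2\psi_i}$ is $\sqrt2$-Lipschitz. By Cauchy--Schwarz, $\psi_i(x)\le3\big(\psi_i(w)+\frac12\norm{x-w}^2\big)$ for all $x$ and $w$. Hence the envelopes satisfy
\[
\psi_i/3\le f_i\le\psi_i.
\]
Choosing $u_j=v_j$ in every pair gives $F_*\le2PJ\theta^2/n$. Also $F(x)\ge\theta^2\norm x^2/(6n)$. So $F$ has a minimizer, and its squared norm is at most $12PJ\le6nJ$.

\emph{The simulation.} For each pair, let $v_1,\dots,v_r$ be the vectors disclosed so far, with $r=0$ initially. When a function of the pair is queried, disclose $v_{r+1}$ and increase $r$ if that function contains $\ell_{r+1}$. Each term $\ell_j$ of the queried function now has either $j\le r$ or $j\ge r+2$. In the second case, replace $\ell_j$ with $\theta(\norm{u_{j-1}}+\norm{u_j})$. This defines a convex minorant that involves only disclosed signs.

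By (F1) and Hoeffding's inequality, at any simulated proximal point or at the output, an undisclosed $v_j$ violates
\begin{equation}\label{small}
|t_j|\le\theta\norm{u_j}
\end{equation}
with probability at most $2e^{-d\theta^2/2}$. Suppose that the algorithm makes at most $PJ/2$ queries. For $d$ large enough, a union bound shows that no violation occurs with probability at least $3/4$. On this event the two runs coincide, by (F2).

\emph{The error.} Each query discloses at most one vector, so $v_J$ remains undisclosed in at least $P/2$ pairs. For such a pair, \eqref{small} gives $t_J\le\ell_J$ at the output. Hence
\[
1=\sum_{j=1}^J(t_{j-1}-t_j)+t_J\le2\sum_{j=1}^J\ell_j.
\]
So $\sum_j\ell_j^2\ge1/(4J)$, and the two envelopes of the pair add up to at least $1/(24J)$. The expected error is therefore at least
\[
\frac34\cdot\frac Pn\Big(\frac1{48J}-\frac1{128J}\Big)>\frac1{320J}\ge\frac{6nJ}\kappa.
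\]
The instance is admissible for $L=1$ and $R^2=6nJ$. Thus $T(n,\kappa)>PJ/2\ge nJ/6$.
\end{proof}

\end{document}
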